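\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\gm}{g^{\min}}

\begin{document}
\title{Corner Jamming and the Exponential Worst Case of a Penalty-Interior Point Direct Search Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm LOG-DS of Brilli, Cust\'odio, Liuzzi, and Silva polls a logarithmic barrier along finitely many directions. It reduces the barrier parameter only once the step-size is below the square of the smallest constraint slack. This work asks whether that proximity test is needed, and how long the algorithm can be kept waiting for it. Without the test, all limit points are nonstationary on a problem with two quadratic constraints, for an open set of initial points. With the test, the worst-case number of iterations needed to reach an $\epsilon$-KKT point from a strictly feasible start is $\exp(\Theta(1/\epsilon))$. The lower bound holds with three variables, two constraints, uniformly bounded second derivatives, and a uniform constraint qualification. Polynomial bounds are established for a single constraint and for convex problems. Under complete polling without a search step, the worst case is polynomial if and only if the step-size is never expanded.
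\end{abstract}

\section{Introduction}
The subject of this work is the black-box problem
\begin{equation}
\begin{array}{l}
\min\ f(\x)\\
\text{s.t.}\ \ g_\ell(\x)\le 0,\quad \ell=1,\dots,m,\\
\phantom{\text{s.t.}}\ \ \x\in\X,
\end{array}
\tag{P}\label{P}
\end{equation}
where $\X\subset\R^n$ is a compact box. The functions are smooth and possibly nonconvex, and only their values are available. The initial point $\x_0$ is \emph{strictly feasible}, meaning that $\x_0\in\X$ and $g_\ell(\x_0)<0$ for all $\ell$.

Near the boundary, a fixed finite set of directions may contain no feasible descent direction~\cite{KLT}. For linear constraints, Lewis and Torczon~\cite{LT} overcame this by conforming the directions to the nearby faces. The $\mathcal O(\epsilon^{-2})$ iteration bound of Vicente~\cite{V} for unconstrained direct search then remains valid~\cite{GRVZ}.

For nonlinear constraints, Brilli, Liuzzi, and Lucidi~\cite{BLL} kept the directions fixed and relied on a logarithmic barrier. Brilli, Cust\'odio, Liuzzi, and Silva~\cite{BCLS} brought this strategy to pattern search, obtaining LOG-DS. They considered the iterates at which the barrier parameter is reduced, and proved that each of their limit points satisfying the Mangasarian-Fromovitz constraint qualification (MFCQ) is a KKT point. A mesh adaptive version was recently analyzed by Audet \emph{et al.}~\cite{PIP}. In all three methods, the barrier parameter can only be reduced when the step-size is at most the square of the smallest slack $|g_\ell|$. This requirement will be called the \emph{proximity test}. The three analyses are asymptotic.

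The closest quantitative work is by Hinder and Ye~\cite[Sec.~2]{HY}. They noted that, on a level set of the barrier function with parameter $\rho$, a slack can be exponentially small in $1/\rho$. They showed that gradient descent with a \emph{constant} step is then exponentially slow, whereas $\mathcal O(\rho^{-3})$ iterations suffice when the step is adapted to the slacks. Polynomial bounds are also known for barrier methods that estimate gradients from function values~\cite{UAKK}. Since LOG-DS adapts its step-size and imposes sufficient decrease, one would expect a polynomial bound for it as well.

\subsection{Our contribution}
The implementation in~\cite{BCLS} relaxes the proximity test by a factor of $10^{10}$. This suggests two questions. Is the test needed at all? If so, how long can the algorithm be kept waiting for it? The answers are as follows.
\begin{itemize}
\item The test is needed. If it is removed, the algorithm can jam forever in a corner formed by two quadratic constraints, from an open set of initial points (Proposition~\ref{prop:notest}).
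\item The wait can be exponentially long, again from an open set of initial points (Proposition~\ref{prop:wait}). On a class of problems with fixed smoothness and regularity constants, the worst-case complexity is $\exp(\Theta(1/\epsilon))$ (Theorems~\ref{th:lower} and~\ref{th:upper}).
\item The complexity is polynomial for one constraint, for convex problems, and for complete polling with no search step and no step-size expansion (Theorem~\ref{th:poly}). In the last case, any expansion factor larger than one makes it exponential.
\end{itemize}
To the best of our knowledge, these are the first complexity bounds for LOG-DS. They also appear to give the first smooth and regular problem class, in fixed dimension, on which a convergent direct search method with sufficient decrease is exponentially slow.

Section~\ref{sec:alg} recalls the algorithm and collects basic estimates. The proximity test is examined in Section~\ref{sec:test}, and the complexity bounds are proved in Section~\ref{sec:complexity}. Section~\ref{sec:conc} discusses their scope. One verification is deferred to an appendix.

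\subsection{Notation}
Boldface letters denote vectors and $\|\cdot\|$ is the Euclidean norm. The coordinate directions form the set $\D_\oplus=\{\pm\e_1,\dots,\pm\e_n\}$. The letters $c$ and $C$ stand for positive constants that may change from line to line. They may depend on $n$, $m$, the algorithmic parameters and directions, and the constant $L$ introduced below, but not on $k$ or $\epsilon$. The inequalities $u/(1+u)\le\log(1+u)\le u$, for $u\ge0$, are used without mention.

\section{A direct search algorithm with a logarithmic barrier}\label{sec:alg}
This section first recalls the method, then defines the accuracy measure and the problem class, and ends with three lemmas.

\subsection{LOG-DS algorithm}
Since $\x_0$ is strictly feasible and there are no equalities, the merit function of~\cite{BCLS} has no exterior penalty terms. It equals
\[
Z(\x;\rho)=f(\x)-\rho\sum_{\ell=1}^m\log(-g_\ell(\x))
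\]
at strictly feasible points, and $+\infty$ elsewhere. The forcing function is taken to be $\gamma\alpha^2$, as in the implementation of~\cite{BCLS}. Thus, a point $\hat\x$ is \emph{acceptable} at iteration $k$ if
\[
Z(\hat\x;\rho_k)\le Z(\x_k;\rho_k)-\gamma\alpha_k^2 .
\]

\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Algorithm LOG-DS}~\cite{BCLS}\smallskip

\textbf{Data.} $\x_0$, a finite set $\D\supseteq\D_\oplus$ of unit vectors, $\alpha_0,\rho_0,\gamma>0$, $\theta_\alpha,\theta_\rho\in(0,1)$, $\phi\ge1$, and $\beta>1$.\smallskip

\textbf{For} $k=0,1,2,\dots$\smallskip

\textbf{Step 1 (Search, optional).} Look for an acceptable point by any means.\smallskip

\textbf{Step 2 (Poll).} If none was found, choose $\D_\oplus\subseteq\D_k\subseteq\D$ and examine the points $\x_k+\alpha_k\bd$, $\bd\in\D_k$. If either step gives an acceptable point, take it as $\x_{k+1}$ and set $\alpha_{k+1}=\phi\alpha_k$ (\emph{successful} iteration). Otherwise, set $\x_{k+1}=\x_k$ and $\alpha_{k+1}=\theta_\alpha\alpha_k$ (\emph{unsuccessful} iteration).\smallskip

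\textbf{Step 3 (Update).} Let $\gm_k=\min_\ell|g_\ell(\x_k)|$. If the iteration is unsuccessful and
\begin{equation}\label{eq:test}
\alpha_{k+1}\le\min\{\rho_k^\beta,(\gm_k)^2\},
\end{equation}
set $\rho_{k+1}=\theta_\rho\rho_k$. Otherwise, set $\rho_{k+1}=\rho_k$.
}}\medskip

Polling is \emph{complete} if an acceptable poll point of least merit value is taken. It is \emph{opportunistic} if the first acceptable one, in a given order, is taken. As in~\cite{BCLS}, $\K_s$ indexes the successful iterations and $\K_\rho=\{k\mid\rho_{k+1}<\rho_k\}$. \emph{Stage} $j$ consists of the iterations at which $\rho_k$ equals $r_j=\theta_\rho^j\rho_0$.

\subsection{Approximate stationarity and assumptions}
To account for the bounds, define, for $\x\in\X$, $\bv\in\R^n$, and $\tau>0$,
\[
\chi_\tau(\x,\bv)=\max\big(\{0\}\cup\{-\bv^\top\bd\mid\bd\in\D_\oplus,\ \x+\tau\bd\in\X\}\big).
\]
Away from the bounds, this is $\|\bv\|_\infty$. It is nonincreasing in $\tau$ and $1$-Lipschitz in $\bv$.

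\begin{definition}
A feasible point $\x$ is an $\epsilon$-KKT point if there is $\lambda\in\R^m_+$ with
\[
\chi_\epsilon\Big(\x,\nabla f(\x)+\sum_\ell\lambda_\ell\nabla g_\ell(\x)\Big)\le\epsilon
\quad\text{and}\quad\lambda_\ell|g_\ell(\x)|\le\epsilon\ \text{ for all }\ell.
\]
The least $k$ such that $\x_k$ is an $\epsilon$-KKT point is denoted by $N(\epsilon)$.
\end{definition}

The problem class is described by a single constant $L\ge1$.

\begin{assumption}\label{A1}
The diameter of $\X$ is at most $L$. The functions $f$ and $g_\ell$ are twice continuously differentiable on $\X$, with values, gradients, and Hessians bounded in norm by $L$. Moreover, $g_\ell(\x_0)\le-1/L$ for all $\ell$.
\end{assumption}

\begin{assumption}\label{A2}
If $\x$ is feasible, $\lambda\in\R^m_+$, and $\lambda_\ell=0$ whenever $g_\ell(\x)<-1/L$, then
\[
\chi_{1/L}\Big(\x,\sum_\ell\lambda_\ell\nabla g_\ell(\x)\Big)\ge\|\lambda\|_\infty/L.
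\]
\end{assumption}

Assumption~\ref{A2} is a quantitative form of the MFCQ. By compactness, it holds for some $L$ if the MFCQ holds at every feasible point. Both assumptions persist when $L$ is increased.

\subsection{Preliminary results}
The first lemma describes the merit function locally. Part (i) is essentially~\cite[Lemma~1]{HY}.

\begin{lemma}\label{lem:local}
Let Assumption~\ref{A1} hold, $0<\rho\le\rho_0$, $\x$ be strictly feasible, and $s=\min_\ell|g_\ell(\x)|$.
\begin{itemize}
\item[(i)] If $\|\bd\|=1$, $0<\alpha\le s/(2L)$, and $\x+\alpha\bd\in\X$, then
\[
Z(\x+\alpha\bd;\rho)\le Z(\x;\rho)+\alpha\nabla Z(\x;\rho)^\top\bd+C\alpha^2(1+\rho/s^2).
\]
\item[(ii)] If Assumption~\ref{A2} also holds, then $\chi_{1/L}(\x,\nabla Z(\x;\rho))\ge\rho/(Ls)-C$.
\end{itemize}
\end{lemma}
\begin{proof}
In (i), all slacks are at least $s/2$ along the segment. There,
$\|\nabla^2Z\|\le L+m\rho(2L/s+4L^2/s^2)$, and the claim follows from $s\le L$.

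For (ii), write $\nabla Z=\nabla f+\sum_\ell\lambda_\ell\nabla g_\ell$, with $\lambda_\ell=\rho/|g_\ell(\x)|$. The vector $\nabla f$ and the terms with $|g_\ell(\x)|>1/L$ have total norm at most $C=L+m\rho_0L^2$. If $s\le1/L$, apply Assumption~\ref{A2} to the remaining terms. If $s>1/L$, the asserted lower bound is negative.
\end{proof}

Once the test~\eqref{eq:test} is passed, the iterate is accurate to order $\rho_k$.

\begin{lemma}\label{lem:path}
Let Assumption~\ref{A1} hold. There are constants $\bar\rho,C>0$ such that, for every $k\in\K_\rho$ with $\rho_k\le\bar\rho$,
\[
\alpha_k\le C\rho_k,\qquad\chi_{\alpha_k}(\x_k,\nabla Z(\x_k;\rho_k))\le C\rho_k,
\]
and $\x_k$ is a $(C\rho_k)$-KKT point. If Assumption~\ref{A2} also holds, then $\gm_k\ge\rho_k/C$.
\end{lemma}
\begin{proof}
By~\eqref{eq:test}, $\theta_\alpha\alpha_k\le\rho_k^\beta$ and $\theta_\alpha\alpha_k\le\rho_k^{\beta/2}\gm_k$. For small $\bar\rho$, this gives
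\[
\alpha_k\le\min\{\rho_k/\theta_\alpha,\ 1/L,\ \gm_k/(2L)\}.
\]
No poll point is acceptable, so Lemma~\ref{lem:local}(i) and~\eqref{eq:test} yield
\[
\chi_{\alpha_k}(\x_k,\nabla Z(\x_k;\rho_k))\le\gamma\alpha_k+C\alpha_k\big(1+\rho_k/(\gm_k)^2\big)\le C\rho_k.
\]
The KKT statement follows with $\lambda_\ell=\rho_k/|g_\ell(\x_k)|$. The last statement follows from Lemma~\ref{lem:local}(ii), because $\chi_{1/L}\le\chi_{\alpha_k}$.
\end{proof}

Iterations are counted in the usual way~\cite{V}, from a lower bound on the step-size.

\begin{lemma}\label{lem:count}
Let Assumption~\ref{A1} hold.
\begin{itemize}
\item[(i)] $\sum_{k\in\K_s}\alpha_k^2\le C$, and $\gm_k\ge e^{-C/\rho_k}$ for all $k$.
\item[(ii)] Let $\omega_0\le\alpha_0$ and $0<\omega_{j+1}\le\theta_\alpha\omega_j$ for all $j$. Suppose that, for each $j$, every unsuccessful iteration of stage $j$ with $\alpha_k\le\omega_j$ belongs to $\K_\rho$. Then stages $0,\dots,J$ contain at most $C\omega_J^{-2}$ iterations.
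\end{itemize}
\end{lemma}
\begin{proof}
Let $\Phi_k=f(\x_k)+\rho_k\sum_\ell\log(L/|g_\ell(\x_k)|)$. The logarithms are nonnegative, so reducing $\rho_k$ does not increase $\Phi_k$. A successful iteration decreases $\Phi_k$ by at least $\gamma\alpha_k^2$. Since $\Phi_0\le C$ and $f\ge-L$, part (i) follows.

For (ii), let us show by induction that $\alpha_k\ge\theta_\alpha\omega_j$ throughout stage $j$. This holds for $k=0$, and successful iterations preserve it. An unsuccessful iteration that does not end the stage has $\alpha_k>\omega_j$, so it preserves it too. One that ends the stage gives $\alpha_{k+1}\ge\theta_\alpha^2\omega_j\ge\theta_\alpha\omega_{j+1}$.

Now let iteration $k$ belong to a stage $j\le J$, and be preceded by $n_s$ successful and $n_u$ unsuccessful iterations. By (i), $n_s\le C\omega_J^{-2}$. Also, $\alpha_0\phi^{n_s}\theta_\alpha^{n_u}=\alpha_k\ge\theta_\alpha\omega_J$. Hence, $n_u\le C(1+n_s+\log(\alpha_0/\omega_J))\le C\omega_J^{-2}$.
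\end{proof}

\section{The role of the proximity test}\label{sec:test}
Throughout this section, the parameters take the values used in~\cite{BCLS},
\[
\alpha_0=1,\quad\rho_0=0.1,\quad\theta_\alpha=0.5,\quad\theta_\rho=10^{-2},\quad\phi=1,\quad\gamma=10^{-3},
\]
with any $\beta\in(1,2]$. The search step is omitted. Polling is opportunistic, along $\e_1,-\e_1,\e_2,-\e_2,\e_3,-\e_3$ in this order. \emph{Removing the proximity test} means replacing~\eqref{eq:test} by $\alpha_{k+1}\le\rho_k^\beta$. With or without it, the step-size is nonincreasing and
\begin{equation}\label{eq:ratio}
\alpha_k\le\min\{1,100\rho_k\}.
\end{equation}

Given a smooth convex function $w:[0,T]\to[0,1]$ with $|w'|\le1/10$, consider
\begin{equation}
\begin{array}{l}
\min\ -t\\
\text{s.t.}\ \ 2z-y\le w(t),\qquad y-3z\le w(t),\\
\phantom{\text{s.t.}}\ \ (t,y,z)\in[0,T]\times[-6,6]^2.
\end{array}
\tag{W}\label{W}
\end{equation}
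The constraints are affine in $(y,z)$, and both slacks are at least $1$ at $(t,5,2)$. Thus, the MFCQ holds at every feasible point and the optimal value is $-T$. Note that the two slacks add up to $2w(t)+z$.

Let $\mathcal R$ be the closed set of feasible points with $z\le0$ and $t\le T-1$. On $\mathcal R$, one has $-2\le z\le0$ and $-5\le y\le1$. Steps of length at most $1$ along $\e_1,\pm\e_2,\pm\e_3$ therefore stay in the box.

\emph{The set $\mathcal R$ contains no $\frac12$-KKT point.} Indeed, the $y$ and $z$ components of the gradient of the Lagrangian would give $|\lambda_2-\lambda_1|\le\frac12$ and $|2\lambda_1-3\lambda_2|\le\frac12$. Then $\lambda_1+\lambda_2\le\frac72$, and the $t$ component would be at most $-1+\frac7{20}<-\frac12$.

To leave the corner formed by the two constraints, the algorithm has to increase $z$. The next lemma shows that it only does so by steps that are short compared with $|z|$.

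\begin{lemma}\label{lem:wedge}
Suppose that $\x_k\in\mathcal R$ and that iteration $k$ moves along $\e_3$. Then $\alpha_k<w(t_k)$. If, in addition,
\begin{equation}\label{eq:flat}
7(\alpha_k+3\rho_k)|w'(t_k)|\le w(t_k),
\end{equation}
then $z_{k+1}<-\alpha_k$.
\end{lemma}
\begin{proof}
The index $k$ and the argument $t_k$ are omitted. Let $s\le S$ be the two slacks, so that $s+S=2w+z\le2w$. The move reduces one slack by $2\alpha$. Hence, $2\alpha<S<2w$, which is the first claim.

Assume that $S\ge4s$. One of the directions $\pm\e_2$ changes the slacks into $s+\alpha$ and $S-\alpha$. This multiplies their product by
\[
1+\frac{\alpha(S-s-\alpha)}{sS}\ge1+\frac{\alpha}{4s}.
\]
By $s\le1$ and~\eqref{eq:ratio}, $Z$ then decreases by at least $\rho\alpha/(4s+\alpha)\ge\alpha^2/500>\gamma\alpha^2$. This is impossible, since $\pm\e_2$ were rejected. Therefore, $S<4s$ and $\alpha<2s$.

By convexity, the step along $\e_1$ reduces each slack by at most $\alpha|w'|$. If $s>(\alpha+3\rho)|w'|$, this step changes $Z$ by at most
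\[
-\alpha+\frac{2\rho\alpha|w'|}{s-\alpha|w'|}\le-\frac\alpha3<-\gamma\alpha^2.
\]
Since $\e_1$ was rejected, $s\le(\alpha+3\rho)|w'|$. Under~\eqref{eq:flat}, it follows that
\[
z_{k+1}=s+S-2w+\alpha<7s-2w\le-w<-\alpha.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:notest}
Let $T=200$ and $w(t)=(1-t/100)^2$, and remove the proximity test. From every strictly feasible point with $t_0<100$ and $z_0\le-10^{-3}$, all iterates remain in $\mathcal R$. In particular, no limit point is a KKT point of Problem~\eqref{W}.
\end{proposition}
\begin{proof}
First, $\rho_k^\beta<\alpha_k$ for all $k$. This holds initially, and whenever halving the step-size would violate it, $\rho_k^\beta$ is divided by at least $100$. Since $\beta\le2$ and $\rho_k\le1$, it follows that $\rho_k\le\sqrt{\alpha_k}$.

Let us show by induction that $t_k<100$ and $z_k\le-10^{-3}\alpha_k$. Only moves along $\e_1$ or $\e_3$ can affect these inequalities. A move along $\e_1$ reaching $t\ge100$ would end at a point where
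\[
2w+z\le2\cdot10^{-4}\alpha_k^2-10^{-3}\alpha_k<0,
\]
which is infeasible. At a move along $\e_3$, Lemma~\ref{lem:wedge} gives $\alpha_k<w(t_k)$, so $\alpha_k+3\rho_k\le4\sqrt{w(t_k)}$. As $|w'|=\sqrt w/50$, condition~\eqref{eq:flat} holds, and $z_{k+1}<-\alpha_k$.
\end{proof}

When the test is kept, the convergence theorem of~\cite{BCLS} guarantees that the iterates leave $\mathcal R$. This may take a very long time.

\begin{proposition}\label{prop:wait}
Let $T>2$ and $w(t)=e^{-t/10}$. From every strictly feasible point with $z_0\le-2w(T-2)$, LOG-DS applied to Problem~\eqref{W} satisfies
\[
N(1/2)\ge\tfrac12e^{(T-2)/10}.
\]
\end{proposition}
\begin{proof}
Put $\zeta=2w(T-2)$. At a strictly feasible point $2w(t)+z>0$, so $z\le-\zeta$ implies $t<T-2$. Let $K\le+\infty$ be the first index with $t_K>T-1$. Condition~\eqref{eq:flat} always holds, because $7(1+0.3)/10<1$. By Lemma~\ref{lem:wedge} and induction, $\x_k\in\mathcal R$ for all $k<K$. Hence, $N(1/2)\ge K$.

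If $K$ is finite, then $z_K>-\zeta$, so there is $k<K$ with $z_k\le-\zeta<z_{k+1}$. This iteration moves along $\e_3$, with $t_k<T-2$, and Lemma~\ref{lem:wedge} gives $\alpha_k<-z_{k+1}<\zeta$. The step-size never increases, so more than $1/\zeta$ further iterations are needed for $t$ to exceed $T-1$.
\end{proof}

For instance, with $T=300$ and $\x_0=(0,-2.5,-1)$, where both slacks equal $1/2$, more than $10^{12}$ iterations are required.

\section{Complexity analysis}\label{sec:complexity}
Proposition~\ref{prop:wait} uses a long box and a step-size that cannot grow. The main result, stated next, requires neither, and it also covers complete polling.

\subsection{Exponential bounds}

\begin{theorem}\label{th:lower}
Fix $n\ge3$, the set $\D$, and the parameters of LOG-DS. Suppose that the search step is omitted and that one of the following holds:
\begin{itemize}
\item[(i)] $\phi>1$ and polling is complete;
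\item[(ii)] $\phi>1$ and $\D=\D_\oplus$, with any rule for choosing among acceptable points;
\item[(iii)] $\phi\ge1$ and polling is opportunistic, with the same element of $\D_\oplus$ always tried first.
\end{itemize}
Then there are $L\ge1$ and $c>0$ with the following property. For every sufficiently small $\epsilon>0$, some instance of Problem~\eqref{P} with $m=2$ satisfies Assumptions~\ref{A1} and~\ref{A2} with constant $L$, and has
\[
N(\epsilon)\ge\exp(c/\epsilon).
\]
\end{theorem}

In the instance below, the iterates stay at $\x_0$ until $\rho_k$ is of order $\epsilon$. They then advance along a straight line, while an edge of the feasible region bends exponentially close to that line. Finally, a very small slope along the line lets short steps succeed. This keeps the step-size too large to leave the corner or to pass the proximity test, and too small to make progress.

\begin{proof}
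\emph{The instance.} In case (iii), after permuting and reflecting coordinates, the direction tried first is $\e_1$. Write $\x=(t,\y)$ and $\bd=(d_1,\bd_y)$ in $\R\times\R^{n-1}$. Since $\D$ is finite, there are orthonormal vectors $\p,\q\in\R^{n-1}$ such that
\[
\mu=\min\{|\q^\top\bd_y|\mid\bd\in\D\setminus\{\pm\e_1\}\}>0.
\]

The following choices do not depend on $\epsilon$. Let
\[
C_0=\max\{\alpha_0/\rho_0,1/\theta_\rho\},\qquad R=2\phi+2,\qquad T=2R+3.
\]
Take $A\ge2$ with $2(1-\theta_\rho)A\ge\gamma(1+C_0)$. Take $M\ge T(A+1)$, with also $M\ge\phi/(\phi-1)$ if $\phi>1$. Take $\delta>0$ with $2\delta M+\delta^2T^2<\mu^2$, and put $C_1=\max\{2\sqrt n/\delta,2^{A+1}\}$. Fix a smooth nondecreasing function $\psi$ on $[0,+\infty)$ that equals $t^2$ on $[0,R-1]$ and is a constant not exceeding $R^2$ on $[R,+\infty)$.

Given $\epsilon$, let $J$ be the largest index with $r_J>C_1\epsilon$, and put
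\[
r=r_J,\qquad\sigma=\sqrt r,\qquad\eta=e^{-1/r}/\theta_\alpha.
\]
As $\epsilon\to0$, one has $J\to+\infty$, and $\eta$ decays doubly exponentially in $J$. Thus, for small $\epsilon$,
\begin{equation}\label{eq:small}
J\ge1,\qquad\eta\le r\le1/4,\qquad\eta\le\theta_\alpha^{J+1}\min\{\alpha_0,r^\beta\}.
\end{equation}
With $h=(t-1+\sigma)/\sigma$, define
\[
b(t)=\begin{cases}-A\log(1-t),&0\le t\le1-\sigma,\\ A(-\log\sigma+h+h^2/2),&t\ge1-\sigma,\end{cases}
\]
and let $w(t)=e^{-b(t)}$ and $a(t)=\gamma(\eta t+\psi(t))$. The instance is
\begin{equation}\label{eq:instance}
\begin{gathered}
f(\x)=-2rb(t)-a(t),\qquad g_\pm(\x)=\pm\q^\top\y-\delta t\,\p^\top\y-w(t),\\
\X=[0,T]\times[-1,1]^{n-1},\qquad\x_0=\mathbf 0.
\end{gathered}
\end{equation}
Lemma~\ref{lem:app} shows that it satisfies both assumptions with $L$ independent of $\epsilon$, and that
\begin{equation}\label{eq:w}
\begin{gathered}
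b(0)=0,\qquad b'\ge A,\qquad 0<w\le1,\qquad|w'|\le A,\\
w\ge2^{-A}\ \text{ on }[0,1/2],\qquad w\le e^{-1/r}\ \text{ on }[2,T].
\end{gathered}
\end{equation}

\emph{Leaving the axis increases the merit function.} On the axis $\y=\mathbf0$, the merit function equals
\[
H_\rho(t)=2(\rho-r)b(t)-a(t).
\]
Consider a poll point $\hat\x=(t,\mathbf0)+\alpha\bd\in\X$ with $\bd\ne\pm\e_1$. Let $\hat t$ be its first coordinate and $\hat w=w(\hat t)$. Then
\begin{align*}
g_+(\hat\x)g_-(\hat\x)&=(\hat w+\delta\hat t\alpha\,\p^\top\bd_y)^2-\alpha^2(\q^\top\bd_y)^2\\
&\le\hat w^2+2\delta\alpha\hat t\hat w+\alpha^2(\delta^2T^2-\mu^2).
\end{align*}
If $\hat t\hat w\le M\alpha$, the last expression is less than $\hat w^2$. Since $f$ depends only on the first coordinate, and $Z=+\infty$ at points that are not strictly feasible,
\begin{equation}\label{eq:axis}
\hat t\,w(\hat t)\le M\alpha\quad\Longrightarrow\quad Z(\hat\x;\rho)>H_\rho(\hat t).
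\end{equation}

\emph{Stages $0,\dots,J-1$.} Let us show by induction that all their iterations are unsuccessful. If no success has occurred before iteration $k$, then $\x_k=\mathbf0$ and $\gm_k=1$. Moreover, $\alpha_k\le C_0\rho_k$. This is clear in stage $0$, and afterwards~\eqref{eq:test} gives $\alpha_k\le\min\{(\rho_k/\theta_\rho)^\beta,1\}\le\rho_k/\theta_\rho$.

A poll point in $\X$ has $0\le\hat t\le\alpha_k$, so it either lies on the axis or is covered by~\eqref{eq:axis}. Using $\eta\le r\le\theta_\rho\rho_k$, $b(\hat t)\ge A\hat t$, and choosing $\psi$ with $\psi(t)\le t^2$ everywhere (as is done by integrating $2t$ times a cutoff function), one obtains
\[
Z(\hat\x;\rho_k)\ge H_{\rho_k}(\hat t)\ge\hat t\rho_k\big(2(1-\theta_\rho)A-\gamma(1+C_0)\big)\ge0=Z(\x_k;\rho_k).
\]
So iteration $k$ is unsuccessful.

Consequently, stage $J$ starts at $\x_0$ with a step-size $\bar\alpha\le1$. Before then, every iteration with $\alpha_k\le r^\beta$ ends a stage, so there are at most $J$ such iterations. By~\eqref{eq:small},
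\[
\bar\alpha\ge\theta_\alpha^{J+1}\min\{\alpha_0,r^\beta\}\ge\eta.
\]

\emph{Stage $J$.} Now $H_r=-a$ is strictly decreasing. Consider the condition
\begin{equation}\label{eq:step}
a(t_k+\alpha_k)-a(t_k)\ge\gamma\alpha_k^2.
\end{equation}
It holds whenever $\alpha_k\le\eta$. For $t_k\ge R$, it is equivalent to $\alpha_k\le\eta$. For $t_k\le R$, it implies $\alpha_k^2\le\alpha_k+R^2$, hence $\alpha_k\le R+1$ and $t_k+\alpha_k\le T-2$. In particular, if $t_k\le T-1$, then~\eqref{eq:step} implies $t_k+\alpha_k\le T$.

The following is proved by induction, for as long as $t_k\le T-1$:
\begin{quote}
One has $\rho_k=r$, $\y_k=\mathbf0$, and $\alpha_k\ge e^{-1/r}$. Iteration $k$ is successful exactly when~\eqref{eq:step} holds, and it then moves along $\e_1$. It is successful if $t_k<2$.
\end{quote}

If $t_k<2$, all earlier iterations of the stage were successful, so $\alpha_k=\bar\alpha+(\phi-1)t_k$. Then $t_k+\alpha_k\le2\phi+1=R-1$, and~\eqref{eq:step} holds because $\psi(t)=t^2$ on this range. In case (iii), $\e_1$ is therefore taken at once. In cases (i) and (ii), every poll point has $\hat t\le t_k+\alpha_k\le\alpha_k\phi/(\phi-1)$, so the premise of~\eqref{eq:axis} holds.

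If $t_k\ge2$, then~\eqref{eq:w} gives $w(\hat t)\le e^{-1/r}+A\alpha_k\le(A+1)\alpha_k$ at every poll point in $\X$. So the premise of~\eqref{eq:axis} holds in all three cases.

Whenever this premise holds at all poll points in $\X$, each $\bd\ne\e_1$ gives a merit value larger than $-a(t_k+\alpha_k)$. Each $\bd\in\D_\oplus\setminus\{\e_1\}$ even gives a value larger than $-a(t_k)$. If~\eqref{eq:step} holds, $\e_1$ is thus acceptable, strictly best, and the only acceptable coordinate direction. Each of the three rules takes it.

If~\eqref{eq:step} fails, no poll point is acceptable. In that event $t_k\ge2$ and $\alpha_k>\eta$, so
\[
\alpha_{k+1}>e^{-1/r}\ge\gm_k\ge(\gm_k)^2.
\]
The proximity test fails and $\rho_{k+1}=r$. This completes the induction.

The first iterate with $t_k\ge R$ has $t_k\le T-2$, and later steps have length at most $\eta$. Hence, all iterates with $k\le1/\eta$ have the form $(t,\mathbf0)$ with $0\le t\le T-1$.

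\emph{No such point is an $\epsilon$-KKT point.} Suppose otherwise, with multipliers $\lambda_\pm$, and let $\Lambda=\lambda_++\lambda_-$. For $\epsilon\le1$, all coordinate directions except possibly $-\e_1$ enter $\chi_\epsilon$. The $\y$ component of the gradient of the Lagrangian is $(\lambda_+-\lambda_-)\q-\delta t\Lambda\p$, so $\delta t\Lambda\le\sqrt n\,\epsilon$. Complementarity gives $\Lambda w(t)\le2\epsilon$. Using the former for $t\ge1/2$ and the latter for $t\le1/2$, one obtains $\Lambda\le C_1\epsilon$. The direction $\e_1$ now gives
\[
\epsilon\ge2rb'(t)+a'(t)+\Lambda w'(t)\ge2rA-AC_1\epsilon>AC_1\epsilon,
\]
which is a contradiction.

Since $r\le C_1\epsilon/\theta_\rho$, it follows that $N(\epsilon)\ge1/\eta\ge\theta_\alpha\exp\big(\theta_\rho/(C_1\epsilon)\big)$, concluding the proof.
\end{proof}

The order of the exponent cannot be improved. The matching bound needs no constraint qualification.

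\begin{theorem}\label{th:upper}
Let Assumption~\ref{A1} hold. For any search step and any polling rule, $N(\epsilon)\le\exp(C/\epsilon)$ for all $\epsilon\in(0,1]$.
\end{theorem}
\begin{proof}
Let $\omega_j=\exp(-B/r_j)$. If the constant $B$ is large, then $\omega_0\le\alpha_0$ and $\omega_{j+1}\le\theta_\alpha\omega_j$. By Lemma~\ref{lem:count}(i) and $r_j^\beta\ge e^{-\beta/r_j}$, also $\omega_j\le\min\{r_j^\beta,(\gm_k)^2\}$ throughout stage $j$. Thus, Lemma~\ref{lem:count}(ii) applies.

With the constants of Lemma~\ref{lem:path}, let $J$ be the first index such that $r_J\le\min\{\bar\rho,\epsilon/C\}$. Then $r_J\ge c\epsilon$, and the last iterate of stage $J$ is an $\epsilon$-KKT point. Hence, $N(\epsilon)\le C\omega_J^{-2}\le\exp(C/\epsilon)$.
\end{proof}

\subsection{Polynomial bounds}
Theorem~\ref{th:lower} uses two constraints, nonconvexity, and either step-size expansion or opportunistic polling. None of these three features can be dropped. Let
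\[
\kappa=\max\{2,\ \beta,\ \log\theta_\alpha/\log\theta_\rho\}.
\]
For the parameter values of~\cite{BCLS}, $\kappa=2$.

\begin{theorem}\label{th:poly}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Then $N(\epsilon)\le C\epsilon^{-2\kappa}$ for all $\epsilon\in(0,1]$, in each of the following cases:
\begin{itemize}
\item[(a)] $m=1$;
\item[(b)] $f$ and all the functions $g_\ell$ are convex;
\item[(c)] $\phi=1$, polling is complete, and the search step is omitted.
\end{itemize}
\end{theorem}

The comparison of slack ratios in case (b) is in the spirit of~\cite{GY}. The use of a product of slacks in case (c) is related to an argument for gradient steps in~\cite{UAKK}.

\begin{proof}
It suffices to find a constant $c>0$ such that
\begin{equation}\label{eq:away}
\gm_k\ge c\rho_k\quad\text{at every unsuccessful iteration with }\alpha_k\le c\rho_k.
\end{equation}
Indeed, let $\omega_j=c'\theta_\rho^{\kappa j}$. For small $c'>0$, one has $\omega_j\le\min\{\alpha_0,cr_j,r_j^\beta,c^2r_j^2\}$ and $\omega_{j+1}\le\theta_\alpha\omega_j$. Lemma~\ref{lem:count}(ii) then applies. With $J$ as in the previous proof, $N(\epsilon)\le C\omega_J^{-2}\le C\epsilon^{-2\kappa}$.

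\emph{Case (a).} Suppose that $s=\gm_k$ and $\alpha=\alpha_k$ are both at most $c\rho_k$, where $c\rho_0\le L^{-2}$. Assumption~\ref{A2} provides $\bd\in\D_\oplus$ with $\x_k+\bd/L\in\X$ and $\nabla g_1(\x_k)^\top\bd\le-1/L$. The slack at $\x_k+\alpha\bd$ is at least $s+\alpha/L-L\alpha^2/2\ge s+\alpha/(2L)$. So $Z$ decreases by at least
\[
\rho_k\log\Big(1+\frac{\alpha}{2Ls}\Big)-L\alpha\ge\alpha\Big(\frac{\rho_k}{2Ls+\alpha}-L\Big)\ge\alpha\Big(\frac1{3Lc}-L\Big).
\]
For small $c$, this exceeds $\gamma\alpha^2$. The iteration is then successful, proving~\eqref{eq:away}.

In the other two cases, it will be shown that $\gm_k\ge c\rho_k$ for all $k$. By Lemma~\ref{lem:count}(i), only stages whose parameter $\rho$ is below a fixed constant need to be considered. Such a stage starts at the point $\x$ that ended the previous one, with parameter $\rho'=\rho/\theta_\rho$ and some step-size $\alpha'$. For $\bv=\nabla Z(\x;\rho')$, Lemma~\ref{lem:path} gives
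\begin{equation}\label{eq:start}
\alpha'\le C\rho',\qquad\chi_{\alpha'}(\x,\bv)\le C\rho',\qquad\min_\ell|g_\ell(\x)|\ge\rho'/C.
\end{equation}
The last inequality implies $\|\bv\|\le C$.

\emph{Case (b).} Let $\hat\x$ be any iterate of the stage. If $|\hat x_i-x_i|\ge\alpha'$, then $v_i(\hat x_i-x_i)\ge-L\chi_{\alpha'}(\x,\bv)$. Otherwise, $v_i(\hat x_i-x_i)\ge-C\alpha'$. Thus, $\bv^\top(\hat\x-\x)\ge-C\rho'$.

Put $\pi_\ell=g_\ell(\hat\x)/g_\ell(\x)>0$. The convex function $f+\sum_\ell(\rho'/|g_\ell(\x)|)g_\ell$ has gradient $\bv$ at $\x$. Together with $Z(\hat\x;\rho)\le Z(\x;\rho)$, this gives
\[
\rho'\sum_\ell(\pi_\ell-1)-C\rho'\le f(\hat\x)-f(\x)\le\rho\sum_\ell\log\pi_\ell.
\]
Hence, $\sum_\ell(\pi_\ell-\theta_\rho\log\pi_\ell)\le m+C$. Every summand is positive, so $\pi_\ell\ge\exp(-(m+C)/\theta_\rho)$ for all $\ell$. The claim follows from~\eqref{eq:start}.

\emph{Case (c).} On strictly feasible points, define $W=\sum_\ell\log(1+\rho/|g_\ell|)$. The function
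\[
\rho W-Z(\cdot;\rho)=-f+\rho\sum_\ell\log(\rho+|g_\ell|)
\]
is Lipschitz with constant $(m+1)L$. So $W$ does not increase in a step of length $\alpha$ that decreases $Z$ by at least $(m+1)L\alpha$.

Take a small constant $c_1\le1/(2L)$. If $s=\gm_k\le c_1\rho$ and $\alpha_k\le c_1s$, then $\alpha_k\le1/L$. By both parts of Lemma~\ref{lem:local}, some coordinate poll point decreases $Z$ by at least
\begin{equation}\label{eq:push}
\alpha_k\Big(\frac{\rho}{Ls}-2C-\frac{Cc_1\rho}{s}\Big)\ge\alpha_k\Big(\frac1{2Lc_1}-2C\Big)\ge(m+1)L\alpha_k.
\end{equation}

Let $\bar W=m\log(1+2/c_1)$. For small $c_1$,~\eqref{eq:start} gives $W(\x)\le\bar W$. Assume that $W(\x_k)\le\bar W$ at some iteration of the stage, so that $\gm_k\ge e^{-\bar W}\rho$. Since $\phi=1$, one has $\alpha_k\le(\rho')^\beta$. As $\beta>1$, this implies $\alpha_k\le c_1\gm_k$ once $\rho$ is below a fixed constant.

If $\gm_k\le c_1\rho$, then either the iterate does not move or, by complete polling, $Z$ decreases by at least the amount in~\eqref{eq:push}. In both events, $W(\x_{k+1})\le W(\x_k)$. If $\gm_k>c_1\rho$, then $\gm_{k+1}\ge\gm_k/2>c_1\rho/2$, so $W(\x_{k+1})\le\bar W$. By induction, $\gm_k\ge e^{-\bar W}\rho$ throughout the stage, concluding the proof.
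\end{proof}

\section{Conclusions}\label{sec:conc}
A logarithmic barrier does not, by itself, keep a fixed set of poll directions from jamming in a corner. The proximity test of LOG-DS cannot be removed, and waiting for it takes $\exp(\Theta(1/\epsilon))$ iterations in the worst case. The exponentially small slacks that level set arguments allow are therefore actually reached by an adaptive method started well inside the feasible region. Under complete polling without a search step, Theorems~\ref{th:lower} and~\ref{th:poly} show that the worst case is polynomial exactly when $\phi=1$.

The negative results concern the algorithm for which convergence is proved in~\cite{BCLS}, run without its optional search step. They do not cover the model-based search step of the accompanying code. The instance of Theorem~\ref{th:lower} depends on $\epsilon$ and uses a particular initial point, unlike those of Section~\ref{sec:test}. The upper bounds assume a strictly feasible start and track only the dependence on $\epsilon$. It remains open whether a polynomial bound holds for every polling rule when the objective is nonconvex but the constraints are convex.

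\appendix
\section{A technical result}
\begin{lemma}\label{lem:app}
The instance~\eqref{eq:instance} satisfies~\eqref{eq:w}. It satisfies Assumptions~\ref{A1} and~\ref{A2} with a constant $L$ independent of $\epsilon$.
\end{lemma}
\begin{proof}
The two pieces of $b$ agree to second order at $1-\sigma$, so $b$ is twice continuously differentiable. On the two pieces, respectively,
\[
b'=\frac{A}{1-t},\quad b''=\frac{A}{(1-t)^2}\qquad\text{and}\qquad b'=\frac{A(1+h)}{\sigma},\quad b''=\frac{A}{\sigma^2}.
\]
Hence, $b(0)=0$, $b'\ge A$, $0<w\le1$, and $0<b''\le\min\{A/r,(b')^2\}$. Since $rb'(0)\le A$, the functions $rb$, $rb'$, and $rb''$ are bounded on $[0,T]$ independently of $r$.

On the first piece, $(b')^2w=A^2(1-t)^{A-2}\le A^2$. On the second,
\[
(b')^2w\le A^2\sigma^{A-2}(1+h)^2e^{-Ah}\le A^2.
\]
Thus, $|w'|=b'w\le A$ and $0\le w''=((b')^2-b'')w\le A^2$. For $t\le1/2$, one has $w=(1-t)^A\ge2^{-A}$, since $\sigma\le1/2$. For $t\ge2$, one has $h\ge1/\sigma$, so $b\ge Ah^2/2\ge1/r$. This proves~\eqref{eq:w}. As $\eta\le1$ and $g_\pm(\x_0)=-1$, Assumption~\ref{A1} follows as well.

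For Assumption~\ref{A2}, let $\zeta=\min\{\delta/4,2^{-A}\}$ and $L\ge4n/\zeta$. For every $t\in[0,T]$,
\[
g_\pm(t,\p/2)=-\delta t/2-w(t)\le-\zeta.
\]
Let $\x=(t,\y)$ be feasible and $\bv=(0,\p/2-\y)$. The constraints are affine in $\y$. So any of them with $g_\ell(\x)\ge-1/L$ satisfies $\nabla g_\ell(\x)^\top\bv\le-\zeta+1/L\le-\zeta/2$.

Write $\bv=\sum_{v_i\ne0}|v_i|\bd_i$, where $\bd_i=\operatorname{sign}(v_i)\e_i$. Then $\sum_i|v_i|\le2n$. Also, $\x+\bd_i/2\in\X$, because the entries of $\p/2$ lie in $[-1/2,1/2]$. For $\lambda$ as in Assumption~\ref{A2}, it follows that
\[
\chi_{1/L}\Big(\x,\sum_\ell\lambda_\ell\nabla g_\ell(\x)\Big)\ge\frac{\zeta}{4n}\|\lambda\|_1\ge\frac{\|\lambda\|_\infty}{L}.\qedhere
\]
\end{proof}

\end{document}
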